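# On the Convergence of Actor-Critic without Resets or Ergodicity under Start-Feature Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for discounted actor-critic usually assume that the system can be reset, that it mixes, and that it excites every feature direction. We show that a condition on one vector, the mean feature of the start distribution, can replace all three. We add to actor-critic a linear feedback loop that assigns signed weights to the states of one uninterrupted trajectory. Suppose that the policy has a bounded Lipschitz score, and that the value functions have a smooth linear approximation of uniform error $\epsilon_{\rm app}$, in finite or infinite dimension. If windows of a fixed length cover the mean start feature, the algorithm with full eligibility traces has average squared policy gradient $\mathcal O(T^{-1/2})+\mathcal O(\epsilon_{\rm app})$. The chain need not mix, and the start states need never recur. For exactly linear values we prove a converse. Over any family of transition kernels, with arbitrary initial states, stationary points can be found without resets if and only if the leverage of that vector tends to zero. Finally, when all feature directions are excited, the same bound holds for the one-step single-timescale update with a TD(0) critic, again without resets or ergodicity.

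## 1. Introduction

Actor-critic methods are widely used for continuous control. A physical system produces one trajectory, and returning it to its starting configuration is often expensive. The discounted objective, however, is defined through that configuration. Its gradient is an average over the *discounted visitation distribution*, which a long trajectory does not follow.

Existing analyses of the single-timescale algorithm obtain this distribution from outside the trajectory. Chen et al. (2021) and Olshevsky & Gharesifard (2023) assume independent samples from it. Chen & Zhao (2025), the starting point of this work, treat continuous spaces and Markovian sampling. They run a second chain that restarts with probability $1-\gamma$ at each step, and they note that this generally needs a simulator. They also assume uniform ergodicity and a positive lower bound on the eigenvalues of the TD matrix. The recent single-trajectory analysis of Dong et al. (2026) has no simulator, but it assumes uniform mixing and retains an error floor caused by the mismatch of distributions.

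These conditions exclude natural control problems. A system with a deterministic gait phase does not mix. A stable linear system with Gaussian noise is not uniformly ergodic. A kernel critic has no positive smallest eigenvalue. We therefore ask **what a single trajectory must provide if the discounted objective is to be optimized from it**.

*Table 1.* Guarantees for the discounted objective with function approximation. The definition of $\epsilon_{\rm app}$ varies between works, and ours is a uniform error. Theorem 5.1 assumes coverage of the mean start feature.

| Reference | Sampling | Ergodicity | Eigenvalue bound | Residual error |
|---|---|---|---|---|
| Chen et al. (2021); Olshevsky & Gharesifard (2023) | i.i.d. | Yes | Yes | Approximation |
| Chen & Zhao (2025) | Two chains, resets | Yes | Yes | Approximation |
| Dong et al. (2026) | One trajectory | Yes | No | Includes distribution mismatch |
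| Theorem 5.1 | One trajectory | No | No | Approximation |
| Theorem 5.3 (TD(0) critic) | One trajectory | No | Yes | Approximation |

All of our results concern policies with bounded Lipschitz scores and values with a smooth linear approximation (Assumptions 4.1 and 4.2). Our contributions are as follows.

1. We give a single-sample algorithm in which feedback replaces the simulator. With full traces and any bounded critic, its error is bounded in every MDP in terms of one coverage coefficient $K$. The bound is $\mathcal O(T^{-1/2})+\mathcal O(\epsilon_{\rm app})$ when $K$ is bounded for a fixed window length (Theorem 5.1).

2. We characterize when reset-free learning is possible for exactly linear values. For every family of transition kernels, with arbitrary initial states, the minimax error after $T$ steps is at least of order $\mathcal L(T)$ and at most of order $\mathcal L(\lfloor T^{1/4}\rfloor)+T^{-1/4}$. Here $\mathcal L$ is the leverage of the mean start feature (Theorem 5.2).

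3. When all feature directions are excited, we prove joint convergence of the actor and a TD(0) critic, for proportional step sizes with a small enough ratio. This includes the one-step actor update (Theorem 5.3).

The proofs use no stationary distribution. They rest on an explicit correction of the actor parameter and on an energy inequality for the feedback loop.

### 1.1. Related Work

**Actor-critic methods.** The restarted chain appears in Konda & Tsitsiklis (2003) and Shen et al. (2023). The coupling of actor and critic errors in Theorem 5.3 follows Olshevsky & Gharesifard (2023) and Chen & Zhao (2025). Algorithm 1 of the latter forms the actor's TD error after a possible restart, whereas its analysis uses the true successor state. Our comparisons refer to the analyzed version. For finite MDPs, Hamza & Chen (2026) substantially weaken the exploration assumptions.

**Correcting the state distribution.** Thomas (2014) and Nota & Thomas (2020) describe the bias caused by ignoring the visitation distribution. Che et al. (2023) learn a correction from episodes. Density-ratio methods (Hallak & Mannor, 2017; Liu et al., 2018; Xu et al., 2021) estimate a ratio to a stationary or fixed data distribution. Closest in spirit are Tosatto et al. (2022) and Ni et al. (2022), who observe that linear realizability allows the policy gradient to be recovered from other state distributions. We use that observation, but our data distribution changes with the policy and need not have a limit.

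**Ideas used here.** The actor trace is classical (Kimura & Kobayashi, 1998). Our scalar trace is the follow-on trace of emphatic methods (Sutton et al., 2016; Imani et al., 2018), driven by a signed input. Feature-balancing weights come from statistics (Hirshberg & Wager, 2021). Enforcing balance online is related to defensive forecasting (Vovk et al., 2005) and gradient equilibrium (Angelopoulos et al., 2025). Conditional excitation over windows is standard in adaptive filtering (Guo, 1994), and pathwise analysis of TD goes back to Schapire & Warmuth (1996). The corrected iterate follows the Poisson equation method (Benveniste et al., 1990). Coverage of a single direction governs the estimation of linear functionals (Donoho, 1994; Duan et al., 2020). Our lower bound combines that principle with reward shaping (Ng et al., 1999).

**Notation.** We write $\|\cdot\|$ for Hilbert and operator norms, $G^*$ for an adjoint, and $x\otimes x$ for the operator $y\mapsto\langle x,y\rangle x$.

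## 2. Preliminaries

**Markov decision process.** The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel spaces. Given $(s_t,a_t)$, a fixed kernel draws a reward $r_t\in[-1,1]$ and the next state $s_{t+1}$. A policy has a positive density $\pi_\theta(a\mid s)$, with $\theta\in\mathbb R^p$, with respect to a reference measure that does not depend on $\theta$. Its score is $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a\mid s)$, and it induces a state kernel $P_\theta$. For a discount $\gamma\in(0,1)$ and a start distribution $\eta$, let
$$V_\theta(s)=\mathbb E_\theta\Big[\sum_{t\ge0}\gamma^tr_t\ \Big|\ s_0=s\Big],\qquad J(\theta)=\int V_\theta\,d\eta .$$

**Reset-free learning.** The learner is placed in an arbitrary state $s_0$, which need not be drawn from $\eta$. It acts for $T$ consecutive steps and seeks a parameter with small $\|\nabla J\|^2$. It knows a measurable feature map $\phi$ from $\mathcal S$ into a separable Hilbert space $\mathcal H$, with $\|\phi\|\le1$. It also knows the *mean start feature*
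$$b=\int\phi\,d\eta .$$

**Policy gradient.** We use the recursive form of the policy gradient theorem (Sutton et al., 1999):
$$\nabla V_\theta(s)=\mathbb E_\theta\big[\psi_\theta(s,a_0)\big(r_0+\gamma V_\theta(s_1)\big)+\gamma\nabla V_\theta(s_1)\ \big|\ s_0=s\big].\tag{1}$$

## 3. Actor-Critic Methods

If every $V_\theta$ is linear in $\phi$, then so is $\nabla V_\theta$. To estimate $\nabla J$, it is then enough to treat each time $t$ as the start of an episode with weight $w_t$, where $w_t\phi(s_t)$ averages to $b$. Algorithm 1 chooses these weights by feedback. Write $\phi_t=\phi(s_t)$ and $\psi_t=\psi_{\theta_t}(s_t,a_t)$.

> **Algorithm 1.** Single-sample actor-critic with start balancing
>
> **Input:** step size $\alpha$, leak $\varrho\in(0,1]$, window $\tau\in\mathbb N$, trace parameter $\ell\in[0,1]$, gain $\zeta=1/(40\tau)$.
>
> **Initialize:** $\theta_0$, $u_0=0\in\mathcal H$, $m_{-1}=0$, $z_{-1}=0$. Obtain the critic's prediction $v_0$ at $s_0$.
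>
> **For** $t=0,\dots,T-1$:
>
> 1. **Sampling.** Draw $a_t\sim\pi_{\theta_t}(\cdot\mid s_t)$ and observe $r_t,s_{t+1}$. Obtain the prediction $v_{t+1}$ and set $\delta_t=r_t+\gamma v_{t+1}-v_t$.
> 2. **Balancing.** Set $w_t=\langle u_t,\phi_t\rangle$ and $u_{t+1}=u_t+\zeta(b-w_t\phi_t-\varrho u_t)$.
> 3. **Traces.** Set $m_t=\gamma m_{t-1}+w_t$ and $z_t=\gamma\ell z_{t-1}+m_t\psi_t$.
> 4. **Actor update.** Set $\theta_{t+1}=\theta_t+\alpha\delta_tz_t$.

The critic may be any rule that computes $v_t\in[-\bar v,\bar v]$ from the data available on arrival at $s_t$. The main example is projected TD(0), for which $\bar v=\bar\omega$:
$$v_{t+1}=\langle\phi_{t+1},\omega_t\rangle,\qquad \omega_{t+1}={\rm proj}_{\bar\omega}(\omega_t+\beta\delta_t\phi_t),\tag{2}$$
with $\|\omega_0\|\le\bar\omega$ and $v_0=\langle\phi_0,\omega_0\rangle$. When $\ell=0$, the actor makes the usual one-step update multiplied by the scalar $m_t$. When $\ell=1$, the predictions serve only as a baseline.

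Summing the balancing step gives, on every sample path,
$$\frac1T\sum_{t<T}w_t\phi_t=b-\frac{u_T}{\zeta T}-\frac{\varrho}{T}\sum_{t<T}u_t .$$
The weights therefore balance whenever $u_t$ is not too large. The gain $\zeta$ does not shrink for a fixed window, and $u_t$ is not required to converge.

## 4. Assumptions

**Assumption 4.1** (Regular policy). There are constants $B\ge1$ and $L_l$ such that $\|\psi_\theta(s,a)\|\le B$ and $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le L_l\|\theta-\theta'\|$ for all $s,a,\theta,\theta'$.

**Assumption 4.2** (Smooth linear approximation). There is a map $\omega^*:\mathbb R^p\to\mathcal H$ whose derivative $G_\theta$ satisfies $\|G_\theta\|\le L_c$ and $\|G_\theta-G_{\theta'}\|\le L_c\|\theta-\theta'\|$, and for which
$$\epsilon_{\rm app}:=\sup_{\theta,s}\big|V_\theta(s)-\langle\phi(s),\omega^*(\theta)\rangle\big|<\infty .$$

The algorithm does not know $\omega^*$. We measure the error uniformly over states, which is more demanding than the mean-square error of Chen & Zhao (2025). In finite dimension, smoothness is automatic.

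**Proposition 4.3.** *Let Assumption 4.1 hold, and let a probability measure $\mu_0$ satisfy $\int\phi\otimes\phi\,d\mu_0\succeq\lambda I$ with $\lambda>0$. Such a measure exists whenever the features span $\mathcal H=\mathbb R^d$. Then Assumption 4.2 holds with $L_c=\mathcal O(\lambda^{-1/2})$, $\|\omega^*\|\le\lambda^{-1/2}/(1-\gamma)$ and*
$$\epsilon_{\rm app}\le(1+\lambda^{-1/2})\sup_\theta\inf_\omega\sup_s|V_\theta(s)-\langle\phi(s),\omega\rangle| .$$

For a state kernel $P$, define the expected Gram operator of $n$ consecutive states by
$$\Gamma_n(P,s)=\sum_{k=0}^{n-1}\int\phi\otimes\phi\ dP^k(\cdot\mid s).$$

**Definition 4.4** (Start-feature coverage). For the window $\tau$ and leak $\varrho$ of Algorithm 1, let
$$\kappa(\theta,s)=\Big\langle b,\big(\tfrac1\tau\Gamma_\tau(P_\theta,s)+\varrho I\big)^{-1}b\Big\rangle,\qquad K=\max_{t<T}\sqrt{\mathbb E\big(1+\kappa(\theta_t,s_t)\big)^2}.$$

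Equivalently, $\kappa(\theta,s)$ is the least constant such that
$$\langle b,x\rangle^2\le\kappa(\theta,s)\Big(\tfrac1\tau\langle x,\Gamma_\tau(P_\theta,s)x\rangle+\varrho\|x\|^2\Big)\quad\text{for all }x\in\mathcal H.\tag{3}$$
We always have $K\le1+\sup\kappa\le1+1/\varrho$. The following stronger condition is needed only for Theorem 5.3.

**Assumption 4.5** (Excitation). There is $\lambda>0$ such that $\Gamma_\tau(P_\theta,s)/\tau\succeq\lambda I$ for all $\theta$ and $s$.

**Proposition 4.6.**

*(a) Assumption 4.5 implies $\kappa\le1/\lambda$. It holds for some $\tau$ and $\lambda$ under Assumptions 4.1 and 4.2 of Chen & Zhao (2025).*

*(b) Assumption 4.5 also holds for an irrational rotation of the circle with trigonometric features of fixed degree. This chain never mixes in total variation.*

*(c) If $\frac1\tau\sum_{k<\tau}P_\theta^k(\cdot\mid s)\ge\eta/C$ as measures, then $\kappa(\theta,s)\le C$ for every feature map.*

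*(d) Let $s_{t+1}=As_t+F(s_t,a_t)+n_t$ in Euclidean space, with $\|A\|<1$, $F$ bounded, and independent standard Gaussian noise $n_t$. Let $\eta$ have a bounded density with bounded support, and fix $s_0$. For a large enough fixed $\tau$, the coefficient $K$ is bounded uniformly in $T$, $\varrho$ and the feature map.*

Parts (a) and (b) place no condition on $\eta$, which may be a point that the trajectory never visits. Parts (c) and (d) allow infinite-dimensional features.

## 5. Main Results

Let $\alpha_0=(1-\gamma)^2/\big((1+2\bar v)B^2\big)$.

**Theorem 5.1** (Convergence without resets or ergodicity). *Suppose that Assumptions 4.1 and 4.2 hold. Run Algorithm 1 from any state, with $\ell=1$, any critic bounded by $\bar v$, and $0<\alpha\le\alpha_0\varrho/\tau^2$. For $T\ge\tau$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2\le C\Big(\frac1{\alpha T}+K\varrho+\frac{K^2\tau^2\alpha^2}{\varrho}+K\epsilon_{\rm app}\Big),$$
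*where $C$ depends only on $\gamma,B,L_l,L_c,\bar v$. In particular, $\varrho=1/\sqrt T$ and $\alpha=\alpha_0/(\tau^2\sqrt T)$ give*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|^2=\mathcal O\Big(\frac{\tau^2+K^2}{\sqrt T}\Big)+\mathcal O(K\epsilon_{\rm app}).$$

Neither $C$ nor the step size involves a mixing time, an eigenvalue or a dimension.

We next show that coverage cannot be dispensed with. Fix $\mathcal S,\phi,\eta,\gamma$ and constants $B,L_c\ge1$, $L_l\ge2$. Let $\mathcal P$ be any nonempty family of Markov kernels on $\mathcal S$. Consider all problems, each consisting of an MDP, a policy class and an initial state, such that

- Assumptions 4.1 and 4.2 hold with these constants and $\epsilon_{\rm app}=0$;
- $P_\theta\in\mathcal P$ for every $\theta$.

A learner knows $\mathcal P$ and the policy class, takes $T$ arbitrary actions without resets, and outputs $\hat\theta$. Define the minimax error and the *start leverage* by
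$$\mathcal R(T)=\inf_{\rm learners}\ \sup_{\rm problems}\mathbb E\|\nabla J(\hat\theta)\|^2,\qquad\mathcal L(n)=\sup_{P\in\mathcal P,\ s\in\mathcal S}\big\langle b,(I+\Gamma_n(P,s))^{-1}b\big\rangle .$$

**Theorem 5.2** (Characterization). *There is a constant $C$, depending only on $\gamma,B,L_l,L_c$, such that for all $T\ge1$,*
$$2^{-12}\,\mathcal L(T)\le\mathcal R(T)\le C\big(\mathcal L(\lfloor T^{1/4}\rfloor)+T^{-1/4}\big).$$
*Hence $\mathcal R(T)\to0$ if and only if $\mathcal L(n)\to0$. Algorithm 1 achieves the upper bound.*

Thus one algorithm, suitably tuned, succeeds on every such family on which any algorithm can succeed. Ergodicity is not necessary, by Proposition 4.6(b). It is not sufficient either: a chain absorbed in one step at a state whose feature is orthogonal to $b\ne0$ has $\mathcal L(n)=\|b\|^2$.

The third result allows bootstrapping.

**Theorem 5.3** (Single-timescale TD(0) actor-critic). *Suppose that Assumptions 4.1, 4.2 and 4.5 hold, with $\sup_\theta\|\omega^*(\theta)\|\le\bar\omega$. Run Algorithm 1 from any state with the critic (2), any $\ell\in[0,1]$, $\beta=\varrho=1/\sqrt T$ and $\alpha=c/\sqrt T$. There is $c_0>0$, depending only on $\gamma,B,L_l,L_c,\bar\omega,\lambda,\tau$, such that for each fixed $c\in(0,c_0]$ and all $T\ge\tau$,*
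$$\frac1T\sum_{t<T}\mathbb E\Big[\|\omega_t-\omega^*(\theta_t)\|^2+\|\nabla J(\theta_t)\|^2\Big]=\mathcal O\Big(\frac1{\sqrt T}\Big)+\mathcal O(\epsilon_{\rm app}).$$

By Propositions 4.3 and 4.6(a), this applies in the setting of Chen & Zhao (2025) with $\theta\in\mathbb R^p$ and our uniform approximation error. It needs no simulator and no second chain, and it has no logarithmic factor. The order of the last term cannot be improved.

**Proposition 5.4.** *For each $\epsilon\in(0,1/2]$ there are two problems that satisfy Assumptions 4.1, 4.2 and 4.5 with absolute constants and $\epsilon_{\rm app}\le\epsilon/4$, and have the following property. For every $T$, every reset-free learner has $\mathbb E\|\nabla J(\hat\theta)\|^2\ge\epsilon/64$ on one of them.*

### 5.1. Proof Sketch

**Step 1: An explicit correction.** The actor increment does not have conditional mean $\alpha\nabla J$. We add to $\theta_t$ the updates that are still pending in the two traces and in the imbalance $u_t$. By (1), the corrected parameter $y_t$ has drift $\alpha\nabla J$, up to small errors, at *every* state. This replaces the usual mixing argument.

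**Step 2: An energy inequality.** The energy $\|u_t\|^2$ is supplied at rate $\langle b,u_t\rangle$ and dissipated at rate $w_t^2+\varrho\|u_t\|^2$. Over a window, (3) bounds the supply by a multiple of the square root of the dissipation. So $w_t^2$ averages $\mathcal O(K)$, although $u_t$ may be large. Applying the same argument to the squared energy controls the error caused by the moving policy.

**Step 3: A Lyapunov analysis.** We apply the smoothness inequality to $J(y_t)$. With bootstrapping, we also track $\omega_t-\omega^*(y_t)$ and close the loop by taking $c$ small.

**Step 4: The converse.** If $b$ has large leverage, some linear function is small along the trajectory but has a large mean under $\eta$. Reward shaping turns it into two problems that are hard to distinguish and have different stationary points.

## 6. Conclusion

For smooth policies and linear values, coverage of the mean start feature decides whether stationary points of the discounted objective can be found from one trajectory. A linear feedback loop suffices to exploit that coverage. Several questions remain open. We do not claim that the rate $T^{-1/2}$ or the exponent $1/4$ is optimal, and variance reduction gives faster rates when resets are available (Huang et al., 2020). The window $\tau$ is an input to the algorithm. Our guarantee with bootstrapping still requires excitation of all feature directions.

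# Supplementary Material

## A. Notation

Let $\mathcal F_t$ be the history up to and including $s_t$ and $v_t$. Then $\theta_t,\omega_t,w_t,m_t,z_{t-1}$ and $u_{t+1}$ are $\mathcal F_t$-measurable. We write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$, $V_t=V_{\theta_t}$, $G_t=G_{\theta_t}$ and $\kappa_t=\kappa(\theta_t,s_t)$. For a sequence $(x_t)$, let ${\rm Av}[x]=\frac1T\sum_{t<T}\mathbb E x_t$. Define
$$Y_t=1+w_t^2+\varrho\|u_t\|^2,\qquad Z_t=1+\|u_t\|^2,\qquad q_t=1+\sum_{k=0}^t(k+1)\gamma^k|w_{t-k}| .$$

Whenever Algorithm 1 is analyzed, Assumptions 4.1 and 4.2 hold, $T\ge\tau$, and $\alpha\le\alpha_0\varrho/\tau^2$. In particular $\alpha\le\varrho$. For the analysis, we let the algorithm continue after time $T$ with the same parameters.

The symbol $\lesssim$ hides constants that depend only on $\gamma,B,L_l,L_c,\bar v$. In Lemma C.3 and Section D.4, they may also depend on $\lambda$ and $\tau$. They never depend on $T$, $\varrho$ or $c$.

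## B. Preliminary Lemmas

**Lemma B.1.** *There is $L=L(\gamma,B,L_l)$ such that, for every $s$, the gradient $\nabla V_\theta(s)$ is bounded by $L$ and is $L$-Lipschitz in $\theta$. The same holds for $\nabla J$. Moreover, (1) holds and $\mathbb E_\theta[\psi_\theta(s,a)\mid s]=0$.*

**Lemma B.2.** *The error $e_\theta(s)=\nabla V_\theta(s)-G_\theta^*\phi(s)$ satisfies $\|e_\theta(s)\|^2\le4(L+L_c)\epsilon_{\rm app}$.*

**Lemma B.3.** *On every sample path:*

1. *$\|u_t\|\le1/\varrho$, $\ \|u_{t+1}\|\le\|u_t\|+\zeta$, and $q_t\lesssim1/\varrho$;*
2. *$|m_t|$ and $\gamma|m_{t-1}|$ are at most $q_t$, while $\|z_t\|$ and $\gamma\|z_{t-1}\|$ are at most $Bq_t$;*
3. *$\|\theta_{t+1}-\theta_t\|\lesssim\alpha q_t$ and $\|\theta_{t+1}-\theta_t\|\le1/(B\tau^2)$.*

## C. Markovian Noise

**Lemma C.1.** *For every bounded $\mathcal F_t$-measurable $x\in\mathcal H$,*
$$\langle x,\Gamma_\tau(P_{\theta_t},s_t)x\rangle\le3\,\mathbb E_t\sum_{k<\tau}\langle\phi_{t+k},x\rangle^2 .$$

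**Lemma C.2.** *We have*
$${\rm Av}[Y]\lesssim K,\qquad{\rm Av}[q^2]\lesssim K,\qquad{\rm Av}\big[q_t^2(q_t+\|u_{t+1}\|)^2\big]\lesssim K^2/\varrho .$$

**Lemma C.3.** *Under Assumption 4.5, $\sup_t\mathbb E[Z_t^2+q_t^4]\lesssim1$. If also $(W_t)$ is adapted, $0\le W_t\lesssim1$ and $|W_{t+1}-W_t|\lesssim\beta q_t$, then*
$${\rm Av}[q^2W]\lesssim{\rm Av}[W]+\beta+1/T .$$

## D. Proof of Main Theorems

### D.1. The corrected actor

**Theorem D.1.** *Let $\ell\in[0,1]$, and set*
$$\mathcal E=K\varrho+\frac{K^2\tau^2\alpha^2}{\varrho}+K\epsilon_{\rm app}+(1-\ell)^2{\rm Av}\big[q_t^2(V_t(s_t)-v_t)^2\big].$$
*There are $\mathcal F_t$-measurable vectors $y_t$, and random vectors $\chi_t,M_t$ with $\mathbb E_tM_t=0$, such that*
$$y_{t+1}-y_t=\alpha\big(\nabla J(y_t)+\chi_t+M_t\big),\tag{4}$$
$$\|y_{t+1}-y_t\|\lesssim\alpha q_t,\qquad\|y_t-\theta_t\|\lesssim\alpha(q_t+\tau\|u_t\|).\tag{5}$$
*Moreover,*
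$${\rm Av}\|\chi\|^2\lesssim\mathcal E,\qquad{\rm Av}\|\nabla J(y)\|^2+{\rm Av}\|\nabla J(\theta)\|^2\lesssim\frac1{\alpha T}+\mathcal E.\tag{6}$$

*Proof.* Define
$$\begin{aligned}\Xi_t&=\gamma\big(V_t(s_t)-v_t\big)z_{t-1}+\gamma m_{t-1}\nabla V_t(s_t)+\zeta^{-1}G_t^*u_t,\\ \Xi_t^+&=\gamma\big(V_t(s_{t+1})-v_{t+1}\big)z_t+\gamma m_t\nabla V_t(s_{t+1})+\zeta^{-1}G_t^*u_{t+1}.\end{aligned}$$
Thus $\Xi_t^+$ is $\Xi_{t+1}$ with the policy frozen at $\theta_t$. Put $y_t=\theta_t+\alpha\Xi_t$. Then $y_{t+1}-y_t=\alpha(\xi_t+R_t)$, where
$$\xi_t=\delta_tz_t+\Xi_t^+-\Xi_t,\qquad R_t=\Xi_{t+1}-\Xi_t^+ .$$

*The drift.* The prediction $v_{t+1}$ cancels:
$$\delta_tz_t+\Xi_t^+=\big(r_t+\gamma V_t(s_{t+1})-v_t\big)z_t+\gamma m_t\nabla V_t(s_{t+1})+\zeta^{-1}G_t^*u_{t+1}.$$
Substitute $z_t=\gamma\ell z_{t-1}+m_t\psi_t$. The Bellman equation, $\mathbb E_t\psi_t=0$ and (1) give
$$\mathbb E_t[\delta_tz_t+\Xi_t^+]=\gamma\ell\big(V_t(s_t)-v_t\big)z_{t-1}+m_t\nabla V_t(s_t)+\zeta^{-1}G_t^*u_{t+1}.$$
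Now subtract $\Xi_t$. Using $m_t-\gamma m_{t-1}=w_t$ and the update of $u_t$, we get
$$\mathbb E_t\xi_t=w_t\nabla V_t(s_t)+G_t^*(b-w_t\phi_t-\varrho u_t)-\gamma(1-\ell)\big(V_t(s_t)-v_t\big)z_{t-1}.$$
Since $G_t^*b=\nabla J(\theta_t)-\int e_{\theta_t}d\eta$, this equals $\nabla J(\theta_t)+\iota_t$, where
$$\iota_t=w_te_{\theta_t}(s_t)-\int e_{\theta_t}d\eta-\varrho G_t^*u_t-\gamma(1-\ell)\big(V_t(s_t)-v_t\big)z_{t-1}.$$
Hence (4) holds with $M_t=\xi_t-\mathbb E_t\xi_t$ and
$$\chi_t=\nabla J(\theta_t)-\nabla J(y_t)+\iota_t+R_t .$$

*Pathwise bounds.* Lemmas B.1 and B.3 give $\|\Xi_t\|\lesssim q_t+\tau\|u_t\|$. In $\xi_t$, the terms containing $\zeta^{-1}$ combine to $G_t^*(b-w_t\phi_t-\varrho u_t)$, so $\|\xi_t\|\lesssim q_t$. The functions $V_\theta(s)$, $\nabla V_\theta(s)$ and $G_\theta$ are Lipschitz in $\theta$, so
$$\|R_t\|\lesssim\alpha q_t\big(q_t+\tau\|u_{t+1}\|\big).$$
Since $q_t+\tau\|u_{t+1}\|\lesssim\tau/\varrho$ and $\alpha\le\varrho/\tau^2$, we also have $\|R_t\|\lesssim q_t$. This proves (5).

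*Average bounds.* By Lemma C.2 and $\varrho\|u_t\|^2\le Y_t$,
$${\rm Av}\|y-\theta\|^2\lesssim\frac{K\tau^2\alpha^2}{\varrho},\qquad{\rm Av}\|R\|^2\lesssim\frac{K^2\tau^2\alpha^2}{\varrho}.$$
By Lemmas B.2 and B.3,
$$\|\iota_t\|^2\lesssim\epsilon_{\rm app}q_t^2+\varrho Y_t+(1-\ell)^2q_t^2\big(V_t(s_t)-v_t\big)^2 .$$
Together, these bounds give ${\rm Av}\|\chi\|^2\lesssim\mathcal E$.

*The Lyapunov inequality.* Smoothness of $J$ and (4) give
$$\mathbb EJ(y_{t+1})-\mathbb EJ(y_t)\ge\frac\alpha2\mathbb E\|\nabla J(y_t)\|^2-\frac\alpha2\mathbb E\|\chi_t\|^2-\frac L2\mathbb E\|y_{t+1}-y_t\|^2 .$$
Sum over $t<T$, and use $|J|\le1/(1-\gamma)$ and (5):
$${\rm Av}\|\nabla J(y)\|^2\lesssim\frac1{\alpha T}+\mathcal E+\alpha K .$$
The last term is at most $\varrho K\le\mathcal E$. Finally, $\|\nabla J(\theta_t)-\nabla J(y_t)\|\le L\|y_t-\theta_t\|$, which completes (6). ∎

### D.2. Proof of Theorem 5.1

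Take $\ell=1$ in Theorem D.1, so that the last term of $\mathcal E$ vanishes. The second statement follows by substitution and $K\ge1$. ∎

### D.3. Proof of Theorem 5.2

*Upper bound.* Use $v_t=0$, $\ell=1$, $\tau=\lfloor T^{1/4}\rfloor$, $\varrho=1/\tau$ and $\alpha=\alpha_0\tau^{-3}$. Output $\theta_t$ for a uniformly random $t<T$. With these choices,
$$\kappa(\theta,s)=\tau\big\langle b,(I+\Gamma_\tau(P_\theta,s))^{-1}b\big\rangle,\qquad\text{so}\qquad K\le1+\tau\mathcal L(\tau)\le2\tau .$$
The first and third terms in Theorem 5.1 are $\mathcal O(1/\tau)$, and the second is at most $\mathcal L(\tau)+1/\tau$. Since $\tau\ge T^{1/4}/2$, the bound follows.

*Lower bound.* Fix $P\in\mathcal P$ and an initial state $s_0$. Let $\Gamma=\Gamma_T(P,s_0)$ and $d=\langle b,(I+\Gamma)^{-1}b\rangle$. We may assume $d>0$. Define
$$x=\frac{(I+\Gamma)^{-1}b}{8\sqrt d},\qquad f=\langle\phi,x\rangle,\qquad g=f-\gamma Pf .$$
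Then $\langle x,(I+\Gamma)x\rangle=1/64$ and $\langle b,x\rangle^2=d/64$. In particular $\|x\|\le1/8$ and $|g|\le1/4$.

The actions are pairs $(i,\sigma)\in\{1,2\}\times\{\pm1\}$. Let $c_1=\cos$ and $c_2=\sin$, and for $\theta\in\mathbb R$ set
$$\pi_\theta(i,\sigma)=\tfrac14\big(1+\tfrac12\sigma c_i(\theta)\big).$$
The score is bounded by $1$, and its derivative by $2$. In problem $j\in\{1,2\}$, the state moves according to $P$ regardless of the action. The reward takes values $\pm1$, is conditionally independent of the next state, and has mean $\sigma g(s)\mathbf 1\{i=j\}$.

Under $\pi_\theta$, the mean reward is $c_j(\theta)g(s)/4$. Hence $V_\theta=c_j(\theta)f/4$. Both problems are therefore admissible, with $\omega^*(\theta)=c_j(\theta)x/4$. Their objectives satisfy
$$J_1'(\theta)^2+J_2'(\theta)^2=\langle b,x\rangle^2/16=2^{-10}d\qquad\text{for every }\theta.\tag{7}$$

Let $\mathbb P_j$ be the law of a learner's observations and output in problem $j$. For every action at state $s$, the two reward means lie in $[-1/4,1/4]$ and differ by $|g(s)|$. The corresponding Kullback–Leibler divergence is at most the $\chi^2$ divergence, and hence at most $\frac{16}{15}g(s)^2$. The law of the states does not depend on $j$ or on the learner. By Jensen's inequality,
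$$\sum_{t<T}\mathbb Eg(s_t)^2\le4\sum_{t\le T}\mathbb Ef(s_t)^2\le4\langle x,(I+\Gamma)x\rangle=\frac1{16}.$$
The chain rule gives ${\rm KL}(\mathbb P_1\|\mathbb P_2)\le1/15$, and Pinsker's inequality gives $d_{TV}(\mathbb P_1,\mathbb P_2)\le1/2$. Integrating (7) against the minimum of the two measures yields
$$\int J_1'(\hat\theta)^2d\mathbb P_1+\int J_2'(\hat\theta)^2d\mathbb P_2\ge2^{-11}d .$$
One of the two errors is at least $2^{-12}d$. Taking the supremum over $P$ and $s_0$ completes the proof. ∎

### D.4. Proof of Theorem 5.3

Take $c\le\alpha_0/\tau^2$, so that Theorem D.1 applies and $\alpha\le\beta$. Here $K\le1+1/\lambda$. Define
$$\Delta_t=\omega_t-\omega^*(\theta_t),\qquad\tilde\Delta_t=\omega_t-\omega^*(y_t),\qquad x_t=\langle\phi_t,\tilde\Delta_t\rangle .$$
All three are bounded by $2\bar\omega$. Let $A={\rm Av}\|\Delta\|^2$ and $\mathcal E_0=T^{-1/2}+\epsilon_{\rm app}$. Since $\epsilon_{\rm app}\le\bar\omega+1/(1-\gamma)$, we have $\epsilon_{\rm app}^2\lesssim\epsilon_{\rm app}$. By (5) and Lemma C.3,
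$$\mathbb E\|y_t-\theta_t\|^2\lesssim\beta^2,\qquad\|\Delta_{t+1}-\Delta_t\|+\|\tilde\Delta_{t+1}-\tilde\Delta_t\|\lesssim\beta q_t.\tag{8}$$

*An implicit bound for the actor.* By (2), $|V_t(s_t)-v_t|\lesssim\epsilon_{\rm app}+\beta+\|\Delta_t\|$. Lemma C.3 with $W_t=\|\Delta_t\|^2$ therefore gives $\mathcal E\lesssim\mathcal E_0+A$. By (6),
$${\rm Av}\|\chi\|^2+{\rm Av}\|\nabla J(y)\|^2+{\rm Av}\|\nabla J(\theta)\|^2\lesssim\frac1{c\sqrt T}+\mathcal E_0+A.\tag{9}$$

*An implicit bound for the critic.* The projection is nonexpansive and fixes $\omega^*(y_{t+1})$. Thus
$$\|\tilde\Delta_{t+1}\|\le\big\|\tilde\Delta_t+\beta\delta_t\phi_t-\big(\omega^*(y_{t+1})-\omega^*(y_t)\big)\big\| .$$
Square this inequality and expand $\omega^*$ at $y_t$. Using (4), (5) and $\mathbb Eq_t^2\lesssim1$, we obtain
$$\mathbb E\|\tilde\Delta_{t+1}\|^2\le\mathbb E\|\tilde\Delta_t\|^2+2\beta\,\mathbb E[x_t\delta_t]-2\alpha\,\mathbb E\big\langle\tilde\Delta_t,G_{y_t}(\nabla J(y_t)+\chi_t)\big\rangle+\mathcal O(\beta^2).\tag{10}$$
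Decompose the TD error as
$$\delta_t=\big[r_t+\gamma V_t(s_{t+1})-V_t(s_t)\big]+\gamma x_{t+1}-x_t+o_t .$$
The bracket has conditional mean zero. By (2) and Assumption 4.2, the remainder satisfies
$$|o_t|\lesssim\epsilon_{\rm app}+\beta+\|y_t-\theta_t\|+\|y_{t+1}-y_t\|,$$
so ${\rm Av}[o^2]\lesssim\mathcal E_0$. On every sample path,
$$\sum_{t<T}x_t(\gamma x_{t+1}-x_t)\le-(1-\gamma)\sum_{t<T}x_t^2+\tfrac12x_T^2 .$$
Sum (10), divide by $\beta T$, and apply Young's inequality to the remaining products. This gives
$${\rm Av}[x^2]\lesssim\mathcal E_0+c\big({\rm Av}\|\tilde\Delta\|^2+{\rm Av}\|\nabla J(y)\|^2+{\rm Av}\|\chi\|^2\big).\tag{11}$$

*Closing the loop.* Assumption 4.5, Lemma C.1 and (8) give
$$\lambda\,\mathbb E\|\tilde\Delta_t\|^2\le\frac3\tau\sum_{k<\tau}\mathbb E\langle\phi_{t+k},\tilde\Delta_t\rangle^2\lesssim\sum_{k<\tau}\mathbb Ex_{t+k}^2+\beta^2 .$$
Since $x_t$ is bounded, ${\rm Av}\|\tilde\Delta\|^2\lesssim{\rm Av}[x^2]+1/T$. By (8), each of $A$ and ${\rm Av}\|\tilde\Delta\|^2$ is at most twice the other plus $\mathcal O(\beta^2)$. Substituting (9) into (11) now yields
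$$A\le C\mathcal E_0+Cc\,A,$$
with $C$ independent of $c$. Let $c_0=\min\{\alpha_0/\tau^2,1/(2C)\}$. Then $A\le2C\mathcal E_0$, and (9) gives the bound for the actor. ∎

## E. Proof of Propositions

**Proof of Proposition 4.3.** Let $\Sigma=\int\phi\otimes\phi\,d\mu_0$, and for bounded $f$ let $\Pi f=\Sigma^{-1}\int\phi f\,d\mu_0$. With $x=\Pi f$,
$$\langle x,\Sigma x\rangle=\int\langle x,\phi\rangle f\,d\mu_0\le\sqrt{\langle x,\Sigma x\rangle}\,\|f\|_\infty .$$
Hence $\|\Pi f\|\le\lambda^{-1/2}\|f\|_\infty$. Set $\omega^*(\theta)=\Pi V_\theta$. The bounds on $\omega^*$ and $L_c$ follow from $|V_\theta|\le1/(1-\gamma)$ and Lemma B.1. For any $\omega$, put $f=V_\theta-\langle\phi,\omega\rangle$. Since $\Pi\langle\phi,\omega\rangle=\omega$, we have
$$V_\theta-\langle\phi,\omega^*(\theta)\rangle=f-\langle\phi,\Pi f\rangle,$$
which gives the error bound. If the features span $\mathbb R^d$, take $\mu_0$ uniform on $d$ states whose features form a basis. ∎

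**Proof of Proposition 4.6.** (a) The first claim follows from $\|b\|\le1$. The cited assumptions state that $P_\theta^k(\cdot\mid s)$ converges to a stationary law $\mu_\theta$ in total variation, uniformly in $\theta$ and $s$. They also state that, for some $\lambda_0>0$ and a stationary transition $(s,s')$,
$$\mathbb E\big[\langle x,\phi(s)\rangle\langle x,\phi(s)-\gamma\phi(s')\rangle\big]\ge\lambda_0\|x\|^2 .$$
By Cauchy–Schwarz and stationarity, $\int\langle x,\phi\rangle^2d\mu_\theta\ge\lambda_0\|x\|^2/2$. Choose $k_0\ge1$ so that the total variation distance is at most $\lambda_0/4$ for all $k\ge k_0$. Each such $k$ contributes at least $\lambda_0I/4$ to the Gram operator. So $\tau=2k_0$ and $\lambda=\lambda_0/8$ suffice.

(b) The entries of $\Gamma_\tau/\tau$ are averages of trigonometric polynomials along an orbit of the rotation. They converge, uniformly in $s$, to the entries of the Lebesgue Gram matrix, which is positive definite. The law of $s_t$ is a point mass at every time.

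(c) We have $\langle b,x\rangle^2\le\int\langle\phi,x\rangle^2d\eta\le C\langle x,\Gamma_\tau x\rangle/\tau$. Now apply (3).

(d) For any choice of actions, $s_t$ is the sum of $A^ts_0$, a uniformly bounded vector, and a Gaussian vector with uniformly bounded covariance. Hence $\sup_t\mathbb E\exp(c_1\|s_t\|^2)<\infty$ for some $c_1>0$.

Now start the chain at $s$ and let $\tau\ge2$. With probability at least $1/2$, we have $\|s_{\tau-2}\|\le\|A\|^{\tau-2}\|s\|+R$ for a constant $R$. After one more Gaussian step, the density of $s_{\tau-1}$ on the support of $\eta$ is at least $c_2\exp(-\|A\|^{2\tau-4}\|s\|^2)$. Part (c) gives
$$\kappa(\theta,s)\le C\tau\exp\big(\|A\|^{2\tau-4}\|s\|^2\big).$$
Thus $K$ is bounded once $2\|A\|^{2\tau-4}\le c_1$. ∎

**Proof of Proposition 5.4.** Take two states. The first is the initial state, carries all the mass of $\eta$, and leads to the second. The second is absorbing and has zero reward. Let $\phi\equiv1$, so that Assumption 4.5 holds with $\lambda=1$. With the four actions of Section D.3, set
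$$\pi_\theta(i,\sigma)=\tfrac14\big(1+\sigma\epsilon\,c_i(\theta/\sqrt\epsilon)\big).$$
Assumption 4.1 holds with $B=2$ and $L_l=4$. In problem $j$, the first reward is $\pm1$ with mean $\sigma\mathbf 1\{i=j\}/2$. Then $J_j(\theta)=\epsilon\,c_j(\theta/\sqrt\epsilon)/4$, and the choice $\omega^*=0$ has error $\epsilon/4$. Also $J_1'^2+J_2'^2=\epsilon/16$ everywhere.

Only the first reward depends on $j$, so the laws of the data are within total variation distance $1/4$. As in Section D.3, one of the two errors is at least $3\epsilon/128\ge\epsilon/64$. ∎

## F. Proof of Preliminary Lemmas

**Proof of Lemma B.1.** The likelihood ratio of the first $k+1$ transitions under $\theta$ and $\theta'$ is at most $\exp((k+1)B\|\theta-\theta'\|)$. We may therefore differentiate under the integral sign. This gives $\mathbb E_\theta[\psi_\theta\mid s]=0$ and
$$\nabla\mathbb E_\theta r_k=\mathbb E_\theta\Big[r_k\sum_{i\le k}\psi_\theta(s_i,a_i)\Big].$$
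The right side is bounded by $(k+1)B$. The two path laws are within $L^1$ distance $(k+1)B\|\theta-\theta'\|$, so the right side is Lipschitz with constant $(k+1)L_l+(k+1)^2B^2$. Summing against $\gamma^k$ gives $L$. Separating the term $i=0$ and using the Markov property gives (1). ∎

**Proof of Lemma B.2.** Fix $s$, and let $F(\theta)=V_\theta(s)-\langle\phi(s),\omega^*(\theta)\rangle$. Its gradient $e_\theta(s)$ is Lipschitz with constant $L'=L+L_c$. Therefore
$$2\epsilon_{\rm app}\ge F\big(\theta+e_\theta(s)/L'\big)-F(\theta)\ge\frac{\|e_\theta(s)\|^2}{2L'}.\qquad\blacksquare$$

**Proof of Lemma B.3.** The operator $(1-\zeta\varrho)I-\zeta\phi_t\otimes\phi_t$ has spectrum in $[0,1-\zeta\varrho]$. Hence $\|u_{t+1}\|\le(1-\zeta\varrho)\|u_t\|+\zeta$. Together with $|w_t|\le\|u_t\|$, this proves the first item. Unrolling the traces gives
$$|m_t|\le\sum_{k=0}^t\gamma^k|w_{t-k}|,\qquad\|z_t\|\le B\sum_{k=0}^t(k+1)\gamma^k|w_{t-k}|\le\frac B{\varrho(1-\gamma)^2},$$
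which proves the second. The third follows from $|\delta_t|\le1+2\bar v$ and $\alpha\le\alpha_0\varrho/\tau^2$. ∎

## G. Proof of Markovian Noise

**Proof of Lemma C.1.** For $t\le j<t+\tau$, Lemma B.3 gives $\|\theta_j-\theta_t\|\le1/(B\tau)$. Hence $\pi_{\theta_j}\ge e^{-1/\tau}\pi_{\theta_t}$ pointwise. For any nonnegative function $f$ determined by $\mathcal F_t$,
$$\mathbb E_jf(s_{j+1})\ge e^{-1/\tau}(P_{\theta_t}f)(s_j).$$
Iterating gives $\mathbb E_tf(s_{t+k})\ge e^{-1}(P_{\theta_t}^kf)(s_t)$ for $k<\tau$. Take $f=\langle\phi,x\rangle^2$ and sum over $k$. ∎

**Proof of Lemma C.2.** Let $h=\zeta\tau=1/40$.

**Step 1: One step.** We have $\|b-w_t\phi_t-\varrho u_t\|^2\le3Y_t$ and
$$\langle u_t,b-w_t\phi_t-\varrho u_t\rangle=\langle b,u_t\rangle+1-Y_t .$$
Since $3\zeta\le1$, it follows that
$$Z_{t+1}-Z_t\le\zeta\big(2\langle b,u_t\rangle+2-Y_t\big).\tag{12}$$

**Step 2: One window.** Fix $t$, and put
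$$\bar Y=\frac1\tau\sum_{k<\tau}Y_{t+k},\qquad N_t=\mathbb E_t\bar Y\ge1,\qquad D=\sum_{k<\tau}\|u_{t+k+1}-u_{t+k}\| .$$
By Cauchy–Schwarz, $D^2\le3h^2\bar Y$. For $k<\tau$,
$$\langle\phi_{t+k},u_t\rangle^2\le2w_{t+k}^2+2D^2,\qquad\|u_t\|^2\le2\|u_{t+k}\|^2+2D^2 .$$
Consequently,
$$\frac1\tau\sum_{k<\tau}\langle\phi_{t+k},u_t\rangle^2+\varrho\|u_t\|^2\le2\bar Y+4D^2\le3\bar Y .$$
Lemma C.1 now gives
$$\frac1\tau\langle u_t,\Gamma_\tau(P_{\theta_t},s_t)u_t\rangle+\varrho\|u_t\|^2\le9N_t.\tag{13}$$
In particular $\varrho Z_t\le10N_t$, and (3) gives $\langle b,u_t\rangle\le3\sqrt{\kappa_tN_t}$. Summing (12) over the window yields
$$Z_{t+\tau}-Z_t\le h\big(2\langle b,u_t\rangle+2D+2-\bar Y\big).$$
Use $6\sqrt{\kappa_tN_t}\le36\kappa_t+N_t/4$ and $2\,\mathbb E_tD\le N_t/4$ to obtain
$$\mathbb E_t[Z_{t+\tau}-Z_t]\le h\big(36(1+\kappa_t)-N_t/2\big).\tag{14}$$

**Step 3: The squared energy.** By Lemma B.3, $D\le h(1+2h+2\|u_t\|)\le\sqrt{Z_t}/10$. Thus
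$$|Z_{t+\tau}-Z_t|\le D(2\|u_t\|+D)\le2.1\,D\sqrt{Z_t},$$
and $(Z_{t+\tau}-Z_t)^2\le14h^2\bar YZ_t\le h\bar YZ_t/2$. Combining this with (14) gives
$$\mathbb E_t[Z_{t+\tau}^2-Z_t^2]\le hZ_t\big(72(1+\kappa_t)-N_t/2\big).\tag{15}$$
By Young's inequality and $\varrho Z_t\le10N_t$,
$$72(1+\kappa_t)Z_t\le\frac{\varrho Z_t^2}{40}+\frac{10\cdot72^2(1+\kappa_t)^2}{\varrho}\le\frac{Z_tN_t}4+\frac{10\cdot72^2(1+\kappa_t)^2}{\varrho}.$$

**Step 4: Summation.** Sum (14) and (15) over the $n=\lceil T/\tau\rceil$ multiples of $\tau$ in $[0,T)$. Since $Z_0=1$ and $Z_t\ge1$, we get
$$\sum\mathbb EN_t\lesssim nK,\qquad\sum\mathbb E[Z_tN_t]\lesssim nK^2/\varrho .$$
Within a window, $Z_{t+k}\le2Z_t$ by Lemma B.3. Also $n\tau\le2T$. Therefore
$${\rm Av}[Y]\lesssim K,\qquad{\rm Av}[YZ]\lesssim K^2/\varrho.\tag{16}$$

**Step 5: The traces.** The weights $(k+1)\gamma^k$ are summable, so Jensen's inequality gives
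$$q_t^2\lesssim\sum_{k=0}^t(k+1)\gamma^kY_{t-k},\qquad q_t^4\lesssim\sum_{k=0}^t(k+1)\gamma^kY_{t-k}^2.\tag{17}$$
Moreover, $Y_t\le2Z_t$ and $\|u_{t+1}\|^2\le2(k+1)^2Z_{t-k}$. It follows that
$$q_t^2(q_t+\|u_{t+1}\|)^2\lesssim\sum_{k=0}^t(k+1)^3\gamma^kY_{t-k}Z_{t-k}.$$
Averaging over $t$ and applying (16) proves the lemma. ∎

**Proof of Lemma C.3.** Under Assumption 4.5, we have $\lambda\le1$ and $\kappa_t\le1/\lambda$, and (13) gives $\lambda Z_t\le10N_t$. Inequalities (14) and (15) hold at every time $t$. With Young's inequality they become
$$\mathbb E_tZ_{t+\tau}\le\Big(1-\frac{h\lambda}{20}\Big)Z_t+C,\qquad\mathbb E_tZ_{t+\tau}^2\le\Big(1-\frac{h\lambda}{40}\Big)Z_t^2+C .$$
Since $Z_t\le2$ for $t<\tau$, we get $\sup_t\mathbb EZ_t^2\lesssim1$. By (17) and $Y_t\le2Z_t$, also $\sup_t\mathbb Eq_t^4\lesssim1$.

Cauchy–Schwarz now gives $\mathbb E[Z_i|W_t-W_j|]\lesssim\beta|t-j|$ for all $i,j,t$. Hence
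$$\mathbb E[Z_{t+\tau}W_{t+\tau}]\le\Big(1-\frac{h\lambda}{20}\Big)\mathbb E[Z_tW_t]+C\,\mathbb EW_t+C\beta .$$
Summing over $t<T$ yields ${\rm Av}[ZW]\lesssim{\rm Av}[W]+\beta+1/T$. Finally, (17) gives
$$\mathbb E[q_t^2W_t]\lesssim\sum_{k=0}^t(k+1)\gamma^k\big(\mathbb E[Z_{t-k}W_{t-k}]+\beta k\big),$$
and averaging over $t$ completes the proof. ∎
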